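# Self-Predictive Universal AI without Merging of Opinions

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-AIXI is a Bayesian agent that predicts its own future actions and acts greedily on the resulting action values. Catt et al. (2023) give conditions under which its value converges in expectation to that of the Bayes-optimal agent AIXI. Their argument rests on the Blackwell–Dubins theorem on merging of opinions. We give a short proof that needs only the Bellman equations, Bayes' rule and the inequality $\ln x\ge 1-1/x$. It also yields a stronger conclusion: the expected gaps to AIXI have a finite sum, with an explicit bound, so convergence holds almost surely. We assume the "sensible off-policy" condition in the form in which the original proof uses it. Read word for word, that condition refers to a different value function, and we show by example that the theorem is false under that reading.

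## 1 Introduction

A reinforcement learning agent can obtain a good policy by searching over possible futures, or by repeatedly improving on a model of its own behavior. AIXI [2] is the Bayesian idealization of the first approach. Catt et al. [1] introduced Self-AIXI as an idealization of the second. This agent keeps a mixture $\xi$ over environments and a mixture $\zeta$ over policies. Its policy $\pi_S$ takes the action that would be best if $\zeta$ chose all later actions.

The main theorem of Catt et al. [1, Theorem 18] asserts that, for every environment $\mu$ in the agent's class,
$$\mathbb E_\mu^{\pi_S}\big[V_\xi^*(h_{<t})-V_\xi^{\pi_S}(h_{<t})\big]\to0 .$$
The theorem inherits two hypotheses from the results used to derive it: $\pi_S$ belongs to the policy class, and $\pi_S$ is *sensible off-policy*. The proof invokes the Blackwell–Dubins theorem [3] to show that $\zeta$ eventually predicts the agent's entire infinite future in total variation. It then converts total variation into a bound on values [4, Lemma 4.17]. The recent analysis of an exploring variant of Self-AIXI [5] relies on the same two tools.

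Our observation is that nothing about predicting the infinite future is needed. The gain from one greedy step is at most the probability that $\zeta$ puts on a wrong *next* action. That probability is at most the expected increase in the log posterior weight of $\pi_S$. A posterior weight never exceeds one, so the gains have a finite sum. Our contributions are:

- We give an elementary, self-contained proof of the main theorem, with no merging theorem, martingale convergence or total variation distance.
- We obtain from the same proof a bound on the sum of all expected gaps, and hence almost sure convergence. Ties may be broken at random.
- We determine how the off-policy hypothesis must be read. The theorem holds under the reading used in the original proof, and fails under the two other readings that the text of [1] suggests.

## 2 Background

### 2.1 General Reinforcement Learning

The action set $\mathcal A$ and the percept set $\mathcal E$ are finite, and each percept $e$ carries a reward $r(e)\in[0,1]$. A history is a finite string $h_{<t}=h_{1:t-1}=a_1e_1\dots a_{t-1}e_{t-1}$. A policy specifies a distribution $\pi(\cdot|h)$ over actions at every history $h$. An environment specifies distributions $\nu(\cdot|ha)$ over percepts. Together they induce a measure $\nu^\pi$ on histories, with expectation $\mathbb E_\nu^\pi$.

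Fix $\gamma\in(0,1)$. The value $V_\nu^\pi(h_{<t})\in[0,1]$ is the expectation of $(1-\gamma)\sum_{k\ge t}\gamma^{k-t}r(e_k)$ when $\pi$ and $\nu$ are run from $h_{<t}$. It satisfies the Bellman equations
$$V_\nu^\pi(h)=\sum_a\pi(a|h)Q_\nu^\pi(h,a),\qquad Q_\nu^\pi(h,a):=\sum_e\nu(e|ha)\big[(1-\gamma)r(e)+\gamma V_\nu^\pi(hae)\big].\tag{1}$$
The optimal value $V_\nu^*:=\sup_\pi V_\nu^\pi$ satisfies $V_\nu^*(h)=\max_aQ_\nu^*(h,a)$, where $Q_\nu^*$ is defined from $V_\nu^*$ as in (1).

### 2.2 Universal Artificial Intelligence

**Definition 1** (Mixture environment). *Let $\mathcal M$ be a countable class of environments with a positive prior $w$. The mixture $\xi$ is an environment satisfying $\xi^\pi(h)=\sum_{\nu\in\mathcal M}w(\nu)\nu^\pi(h)$ for all $\pi$ and $h$.*

AIXI is an optimal policy for $\xi$, so its value is $V_\xi^*$. Since $\xi^\pi\ge w(\mu)\mu^\pi$, every $\mu\in\mathcal M$ and every function $f\ge0$ satisfy
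$$\mathbb E_\mu^\pi f(h_{<t})\le\frac1{w(\mu)}\,\mathbb E_\xi^\pi f(h_{<t}).\tag{2}$$
All values below are taken in $\xi$, and we usually omit this subscript.

## 3 Self-prediction in General Reinforcement Learning

**Definition 2** (Mixture policy). *Let $\mathcal P$ be a countable class of policies with a positive prior $\omega$. Starting from the prior at the empty history, set*
$$\zeta(a|h):=\sum_{\pi\in\mathcal P}\omega(\pi|h)\pi(a|h),\qquad \omega(\pi|hae):=\omega(\pi|h)\frac{\pi(a|h)}{\zeta(a|h)}.\tag{3}$$
*If $\zeta(a|h)=0$, the new posterior may be any distribution on $\mathcal P$.*

**Definition 3** (Self-AIXI). *A Self-AIXI policy is a policy $\pi_S$ such that, at every history $h$, the distribution $\pi_S(\cdot|h)$ is supported on $\arg\max_aQ^\zeta(h,a)$.*

This includes the deterministic agent of [1]. Here $Q^\zeta$ is the action value (1) of the policy $\zeta$, as in the original proof. Catt et al. also identify $Q^\zeta$ with a posterior average of action values. The two can differ, and Appendix A treats that version as well.

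From now on $\mathbb E$ means $\mathbb E_\xi^{\pi_S}$.

### 3.1 The off-policy condition

The condition limits how much an optimality gap can grow when the agent's action is replaced by another one.

**Definition 4** (Sensible off-policy). *Let $W\le V^*$ be a function on histories and put $\Delta:=V^*-W$. We call $\pi_S$ sensible off-policy for $W$ if there are $t_0\ge1$ and $\alpha\ge0$ with $\kappa:=\gamma(1+\alpha)<1$ such that*
$$\mathbb E\Big[\max_a\sum_e\xi(e|h_{<t}a)\,\Delta(h_{<t}ae)\Big]\le(1+\alpha)\,\mathbb E\,\Delta(h_{1:t})\qquad\text{for all }t\ge t_0.\tag{4}$$

Inequality (4) is the second premise of [1, Lemma 15]. That lemma is applied once, in the proof of [1, Theorem 16]. There its first premise is verified for $\mathbb E[\max_aQ^\zeta-V^\zeta]$, and its conclusion is drawn for $\mathbb E[V^*-V^\zeta]$. **The original proof therefore uses (4) with $W=V^\zeta$, and this is our hypothesis.**

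Substituting $\pi_S$ word for word into the definition in [1] gives $W=V^{\pi_S}$ instead. That paper also equates $V^{\pi_S}$ with $\max_aQ^\zeta$, which suggests a third choice of $W$. Section 4.2 shows that the theorem is false for both of these choices.

## 4 Theoretical Results

This section contains two results:

- Theorem 7: under (4) with $W=V^\zeta$, the expected gaps between AIXI and Self-AIXI are summable.
- Proposition 9: under (4) with $W=V^{\pi_S}$ or $W=\max_aQ^\zeta$, the gap can remain a positive constant.

### 4.1 Convergence to AIXI

The first lemma is the classical policy improvement argument [9].

**Lemma 5** (Self-AIXI is no worse than its self-model). *For every history $h$,*
$$V^\zeta(h)\le\max_aQ^\zeta(h,a)\le V^{\pi_S}(h).$$

*Proof.* Let $m:=\sup_h\big(V^\zeta(h)-V^{\pi_S}(h)\big)\in[-1,1]$. By (1), $Q^\zeta\le Q^{\pi_S}+\gamma m$, so
$$V^\zeta(h)\le\max_aQ^\zeta(h,a)=\sum_a\pi_S(a|h)Q^\zeta(h,a)\le V^{\pi_S}(h)+\gamma m .$$
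Hence $m\le\gamma m$, which forces $m\le0$. $\square$

The second lemma takes the place of merging of opinions.

**Lemma 6** (The one-step gains are summable). *Let $\beta_t:=\mathbb E\big[\max_aQ^\zeta(h_{<t},a)-V^\zeta(h_{<t})\big]\ge0$. If $\pi_S\in\mathcal P$, then*
$$\sum_{t\ge1}\beta_t\le\ln\frac1{\omega(\pi_S)} .$$

*Proof.* Fix a history $h=h_{<t}$ of positive $\xi^{\pi_S}$-probability, and let $S$ be the support of $\pi_S(\cdot|h)$. By (3), $\omega(\pi_S|h)>0$ and $\zeta(a|h)>0$ for $a\in S$. Then
$$\begin{aligned}
\max_aQ^\zeta(h,a)-V^\zeta(h)&\overset{(a)}\le 1-\sum_{a\in S}\zeta(a|h)\overset{(b)}\le\sum_{a\in S}\pi_S(a|h)\ln\frac{\pi_S(a|h)}{\zeta(a|h)}\\
&\overset{(c)}=\mathbb E\big[\ln\omega(\pi_S|h_{1:t})\,\big|\,h\big]-\ln\omega(\pi_S|h).
\end{aligned}$$
For (a), note that $V^\zeta(h)$ is the $\zeta$-average of $Q^\zeta(h,\cdot)$. Actions in $S$ attain the maximum, and the others fall short of it by at most $1$. Step (b) is $\ln x\ge1-1/x$, and (c) is Bayes' rule (3).

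Take expectations and sum over $t\le T$. The right side telescopes to $\mathbb E\ln\omega(\pi_S|h_{1:T})-\ln\omega(\pi_S)$, whose first term is at most $0$. $\square$

**Theorem 7** (Main Theorem: Self-AIXI converges to AIXI). *Let $\pi_S\in\mathcal P$ be sensible off-policy for $V^\zeta$, with constants $t_0$ and $\kappa$. Then for every $\mu\in\mathcal M$,*
$$\sum_{t\ge t_0}\mathbb E_\mu^{\pi_S}\big[V_\xi^*(h_{<t})-V_\xi^{\pi_S}(h_{<t})\big]\le\frac{\ln(1/\omega(\pi_S))}{(1-\kappa)\,w(\mu)} .$$
*In particular, $V_\xi^*(h_{<t})-V_\xi^{\pi_S}(h_{<t})\to0$ both in $\mu^{\pi_S}$-expectation and $\mu^{\pi_S}$-almost surely.*

*Proof.* Put $\Delta:=V^*-V^\zeta$ and $d_t:=\mathbb E\,\Delta(h_{<t})\in[0,1]$. By the Bellman equations,
$$V^*(h)-\max_aQ^\zeta(h,a)\le\max_a\big[Q^*(h,a)-Q^\zeta(h,a)\big]=\gamma\max_a\sum_e\xi(e|ha)\Delta(hae).$$
At $h=h_{<t}$ the left side has expectation $d_t-\beta_t$. So (4) gives
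$$d_t\le\beta_t+\kappa\,d_{t+1}\qquad(t\ge t_0).\tag{5}$$
Summing over $t_0\le t\le T$ and applying Lemma 6,
$$(1-\kappa)\sum_{t=t_0}^Td_t\le\ln\frac1{\omega(\pi_S)}+\kappa\,d_{T+1}.$$
The right side is bounded, so the series converges and $d_{T+1}\to0$. Letting $T\to\infty$ yields $\sum_{t\ge t_0}d_t\le\ln(1/\omega(\pi_S))/(1-\kappa)$.

By Lemma 5, $0\le V^*-V^{\pi_S}\le\Delta$, so (2) gives the stated bound. The expected gaps therefore tend to zero. A nonnegative series with finite expectation is almost surely finite, so the gaps also tend to zero almost surely. $\square$

The proof bounds $V^*-V^\zeta$. By Lemma 5, the conclusion therefore also holds if $V^{\pi_S}$ in it is understood as $\max_aQ^\zeta$.

The Legg–Hutter intelligence [10] of a policy after a history is $\Upsilon(\pi|h)=V_\xi^\pi(h)$. Theorem 7 thus strengthens [1, Corollary 19] as follows.

**Corollary 8** (Legg–Hutter form). *Under the hypotheses of Theorem 7, for every $\mu\in\mathcal M$,*
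$$\sum_{t\ge1}\mathbb E_\mu^{\pi_S}\Big[\max_\pi\Upsilon(\pi|h_{<t})-\Upsilon(\pi_S|h_{<t})\Big]<\infty .$$

### 4.2 The other readings of the condition

The next example is not needed for Theorem 7. It shows that the theorem cannot be proved under the other readings of the hypothesis, or with the hypothesis omitted. The mechanism, an agent trapped by a pessimistic self-model, is that of Meulemans et al. [6, Appendix C.18].

**Proposition 9** (The other readings do not suffice). *For every $\gamma\in(0,1)$ there are classes $\mathcal M=\{\mu\}$ and $\mathcal P=\{\sigma,\rho\}$ with the following properties. The policy $\pi_S=\sigma$ is a Self-AIXI policy, and it is sensible off-policy for both $V^{\pi_S}$ and $\max_aQ^\zeta$. Yet $V^*(h_{<t})-V^{\pi_S}(h_{<t})=\gamma/2$ for all $t$, $\mu^{\pi_S}$-almost surely.*

*Proof.* Let $\mathcal A=\{0,1\}$. Everything will depend on past actions only, so we write histories as action strings. The environment $\mu=\xi$ is deterministic:

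- At $0^n$, $n\ge0$, action $0$ ("wait") pays $\gamma/2$ and action $1$ pays $0$.
- At $0^n1$, action $b$ pays $b$, and every later step also pays $b$.

The policy $\sigma$ plays $0$ at the histories $0^n$ and plays $1$ elsewhere. The policy $\rho$ plays $1$ with probability $2^{-n-2}$ at $0^n$ and plays $0$ elsewhere. Let $\omega(\sigma)=1/9$ and $\omega(\rho)=8/9$.

At $0^n1$ the posterior is concentrated on $\rho$, so $V^\zeta(0^n1)=0$. Hence
$$Q^\zeta(0^n,1)=0<(1-\gamma)\gamma/2\le Q^\zeta(0^n,0),\qquad Q^\zeta(0^n1,b)=b .$$
At all remaining histories the two actions tie. Breaking ties toward $1$ gives $\pi_S=\sigma$. The agent waits forever, with $V^{\pi_S}(0^n)=\gamma/2$, whereas $V^*(0^n)=\gamma$.

For both $W=V^{\pi_S}$ and $W=\max_aQ^\zeta$ we have $W(0^n1)=1$, so $V^*-W$ vanishes at $0^n1$. The maximum in (4) is therefore attained by action $0$, which is the action the agent takes. Thus (4) holds with $\alpha=0$ and $t_0=1$. $\square$

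**Remark 10** (The threshold is sharp). Change the reward for waiting to $0$. Then $Q^\zeta(0^n,\cdot)=0$, so $\sigma$ is still a Self-AIXI policy, and its gap is always $\gamma$. Now $V^*-V^\zeta$ equals $1$ at $0^n1$ and $\gamma$ at $0^{n+1}$. So (4) holds for $W=V^\zeta$ with $1+\alpha=1/\gamma$, and convergence can fail at $\kappa=1$.

**Remark 11** (What the word-for-word reading lacks). That reading does suffice when the self-model also evaluates untaken actions correctly in the limit. Suppose that $\pi_S\in\mathcal P$ is sensible off-policy for $V^{\pi_S}$ and that
$$b_t:=\mathbb E\max_a\big[Q^{\pi_S}(h_{<t},a)-Q^\zeta(h_{<t},a)\big]\to0 .$$
In the proof of Theorem 7, split $Q^*-Q^\zeta=(Q^*-Q^{\pi_S})+(Q^{\pi_S}-Q^\zeta)$. Together with Lemma 5, this gives $d_t\le\beta_t+b_t+\kappa d_{t+1}$ in place of (5). Hence $\limsup d_t\le\kappa\limsup d_t$, so $d_t\to0$. Convergence in $\mu^{\pi_S}$-expectation follows as before.

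## 5 Related work

### 5.1 Self-predictive universal agents

Wyeth et al. [7, Section 10] use reflective oracles to construct a self-predictive agent with consistent beliefs about its own policy, which addresses the hypothesis $\pi_S\in\mathcal P$. They also point out that the definition of $Q^\zeta$ determines whether the agent reasons causally or evidentially.

Meulemans et al. [6] extend self-prediction to embedded agents and $k$-step planning. They show that an adversarially chosen Solomonoff prior can prevent Self-AIXI from converging, an analogue of the dogmatic priors of Leike and Hutter [11]. They use this to show that the off-policy assumption can be violated. Proposition 9 makes a different point: convergence can fail while the word-for-word assumption holds.

Kim and Lee [5] note, crediting Wyeth, that the assumptions in [1] are not justified there. They remove the off-policy condition by adding a constant rate of random exploration, and prove asymptotic $\varepsilon$-optimality of the modified agent.

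### 5.2 Comparison of proofs

| | Agent | Off-policy condition | Merging theorem | Total variation bound on values | Conclusion |
|---|---|---|---|---|---|
| Catt et al. [1] | greedy | Yes | Yes | Yes | expected gap tends to $0$ |
| Kim and Lee [5] | $\varepsilon$-greedy | No | Yes | Yes | $\limsup$ of gap at most $\varepsilon$, a.s. |
| Theorem 7 | greedy | Yes | No | No | expected gaps summable; gap tends to $0$, a.s. |

Table 1: Ingredients and conclusions of convergence proofs for Self-AIXI.

Several of our steps are borrowed, and all of them are proved above. The Bellman comparison leading to (5) and the change of measure (2) appear in [1, Lemmas 15 and 17]. Lemma 5 is policy improvement [9]. It replaces the identity $V^{\pi_S}=\max_aQ^\zeta$ used in [1], which in general holds only as an inequality. Telescoping a log posterior is the device behind Solomonoff's prediction bound [8, 2].

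Our contribution to the proof is to apply that device directly to the one-step gain, through step (a) of Lemma 6. This single chain of inequalities replaces Lemmas 3, 13 and 14 of [1] and the external results on which they rest.

## 6 Discussion, Future Work and Limitations

**Why the sum is finite.** General prediction bounds control the sum of *squared* errors. A greedy agent gains only from the mass that $\zeta$ places outside the support of $\pi_S$, and relative entropy controls that mass linearly. No square root is lost, which is why the gaps themselves are summable.

**Limitations.** Like the original theorem, Theorem 7 is conditional. We do not verify (4) for any universal class, and by [6] it cannot hold for all universal priors. The conclusion compares values in $\xi$ and does not assert optimality in the true environment.

**Future work.** The proof needs (4) only with the maximum replaced by AIXI's action $a^*$, because $V^*(h)-\max_aQ^\zeta(h,a)\le Q^*(h,a^*)-Q^\zeta(h,a^*)$. It would be useful to find natural priors that satisfy this weaker condition.

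## 7 Conclusion

The total expected gain of Self-AIXI's greedy steps over its self-model is at most $\ln(1/\omega(\pi_S))$. Under the off-policy condition used by Catt et al., one Bellman inequality turns this into a bound on the total gap to AIXI. Their convergence theorem follows, in a stronger form, from predicting one action at a time.

## A Posterior-averaged action values

Equation 3 of [1] writes the agent's action value as
$$\bar Q(h,a):=\sum_{\pi\in\mathcal P}\omega(\pi|h)\,Q_\xi^\pi(h,a).$$
Unlike $Q^\zeta$, this expression does not update the policy posterior on $a$. In the example of Proposition 9, for instance, $\bar Q(0^n,1)=\gamma\,\omega(\sigma|0^n)>0=Q^\zeta(0^n,1)$. Both of our results carry over to the agent that maximizes $\bar Q$.

For $W=V^\zeta$, multiplying (4) by $\gamma$ gives the equivalent form
$$\mathbb E\max_a\big[Q^*(h_{<t},a)-Q^\zeta(h_{<t},a)\big]\le\kappa\,\mathbb E\big[V^*(h_{1:t})-V^\zeta(h_{1:t})\big]\qquad(t\ge t_0).\tag{6}$$

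**Proposition 12** (Convergence for posterior-averaged values). *Let $\bar\pi\in\mathcal P$ be deterministic, with $\bar\pi(h)\in\arg\max_a\bar Q(h,a)$ for all $h$. Suppose that (6) holds for some $\kappa\in[0,1)$, with $\bar Q$ in place of $Q^\zeta$ and with $\mathbb E=\mathbb E_\xi^{\bar\pi}$. Then for every $\mu\in\mathcal M$,*
$$\sum_{t\ge t_0}\mathbb E_\mu^{\bar\pi}\big[V^*(h_{<t})-V^{\bar\pi}(h_{<t})\big]\le\frac{\ln(1/\omega(\bar\pi))}{w(\mu)}\Big(\frac1{1-\kappa}+\frac1{1-\gamma}\Big).$$

*Proof.* Write $\bar a=\bar\pi(h)$, $\ell(h):=1-\zeta(\bar a|h)$, $\ell_t:=\mathbb E\,\ell(h_{<t})$ and $L:=\ln(1/\omega(\bar\pi))$. Steps (b) and (c) of Lemma 6 apply to any policy in $\mathcal P$, so $\sum_t\ell_t\le L$.

Iterating (3) shows that the probability of any continuation of $h$ under $\zeta$ is the $\omega(\cdot|h)$-average of its probabilities under the policies in $\mathcal P$. Hence $V^\zeta(h)=\sum_\pi\omega(\pi|h)V^\pi(h)$. By (1), every $\pi$ satisfies $V^\pi(h)\ge Q^\pi(h,\bar a)-(1-\pi(\bar a|h))$. Averaging over $\pi$ gives $V^\zeta(h)\ge\max_a\bar Q(h,a)-\ell(h)$, and so
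$$V^*(h)-V^\zeta(h)\le\ell(h)+\max_a\big[Q^*(h,a)-\bar Q(h,a)\big].$$
Thus $d_t:=\mathbb E[V^*(h_{<t})-V^\zeta(h_{<t})]$ obeys $d_t\le\ell_t+\kappa d_{t+1}$ for $t\ge t_0$. Summing as in Theorem 7 gives $\sum_{t\ge t_0}d_t\le L/(1-\kappa)$.

Next, $V^\zeta(h)\le Q^\zeta(h,\bar a)+\ell(h)$ and $V^{\bar\pi}(h)=Q^{\bar\pi}(h,\bar a)$. By (1), the numbers $g_t:=\max\{0,\mathbb E[V^\zeta(h_{<t})-V^{\bar\pi}(h_{<t})]\}$ therefore obey $g_t\le\ell_t+\gamma g_{t+1}$. The same summation gives $\sum_tg_t\le L/(1-\gamma)$.

Finally, $\mathbb E[V^*(h_{<t})-V^{\bar\pi}(h_{<t})]\le d_t+g_t$, and (2) completes the proof. $\square$

The example of Proposition 9 also applies to this agent. From any history $0^n$, the policy $\rho$ waits forever with probability at least $1-\sum_{k\ge0}2^{-k-2}=1/2$. Consequently $\omega(\sigma|0^n)\le1/5$, and
$$\bar Q(0^n,1)\le\gamma/5<\gamma/4\le\bar Q(0^n,0),\qquad\bar Q(0^n1,b)=b .$$
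So $\sigma$ is greedy for $\bar Q$ as well. As before, it satisfies (4) with $\alpha=0$ for $W=V^\sigma$ and for $W=\max_a\bar Q$, while its gap stays at $\gamma/2$.
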